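# OPTIMAL ROBUSTNESS OF STOCHASTIC APPROXIMATION TO MEASUREMENT ERRORS BOUNDED IN AVERAGE

Claude

*Autonomous unpublished manuscript*

The zero of a regression function is sought from $n\ge 2N$ measurements whose errors are known only to satisfy $\|\xi_1+\dots+\xi_k\|\le\varepsilon k$ for $k\ge N$. We determine, up to constant factors, the least estimation error that any procedure can guarantee. Suppose that the regression function is $L$-Lipschitz and has an unknown Liapunov function of quadratic growth with unit rate of decrease, and put $\delta=\varepsilon/\log(n/N)$. If the Hessian of the Liapunov function is unrestricted, the least error is of order $\varepsilon+L\delta$, and the Robbins–Monro (RM) algorithm attains it. If the Hessian is bounded above, the least error is of order $\varepsilon+\sqrt L\,\delta$. The last RM iterate does not attain this order with any deterministic step-sizes. Randomly repeated RM runs attain it with probability $3/4$, provided the errors do not foresee the coin tosses. Two extensions to non-Lipschitz functions are given. The upper bounds hold in every dimension, for large $N$ and known parameters. The lower bounds cover all randomized procedures. They require dimension at least $L^6$, independently of $n$, and an a priori bound on the zero no smaller than the stated error.

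stochastic approximation * robustness to noise * minimax error * Liapunov function * randomization

## 1. Introduction

The algorithm of Robbins and Monro [1] needs little from the measurement errors, and its convergence can be studied along each sample path [2]. Clark [3] showed, for a quadratic Liapunov function and a regression function of linear growth, that with step-size $1/n$ it converges exactly when the averages of the errors tend to zero. Chen, Guo and Gao [4] removed both restrictions by randomly varying truncations. They also studied robustness: when the averages are only asymptotically bounded by a small $\varepsilon$, they bound the limiting estimation error by a function $g(\varepsilon)$ which vanishes with $\varepsilon$.

Later work gave equivalent noise conditions and conditions for prescribed rates [5, 6], and bounds on the effect of bias [7, 8]. Finite-time bounds under heavy-tailed and long-range dependent errors have recently been obtained by averaging the noise [9]. Errors with bounded partial sums also arise in gradient methods with error feedback, where upper bounds are known for convex objectives [10, 11]. All these results analyse given algorithms. They do not say how small $g(\varepsilon)$ can be made, or whether the RM algorithm is the most robust way of finding a zero.

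We answer both questions for Lipschitz regression functions with a Liapunov function of quadratic growth, in sufficiently high dimension. The answer depends on the second derivatives of the Liapunov function. Without a bound on them, no procedure improves on the RM algorithm by more than a constant factor (Theorem 1). With such a bound, the amplification of the errors can be reduced from $L$ to $\sqrt L$, and no further (Theorem 2). If the Liapunov function is also strongly convex, a deterministic procedure is optimal, for an arbitrary modulus of continuity (Theorem 3).

Several tools are borrowed. The upper bound in Theorem 1 quantifies the device of subtracting the averaged error from the iterate, used in [4, 9]. The randomization in Theorem 2 is that of Rhee and Glynn [12], a form of which is applied to Markovian data in [13]. Here it converts errors with no probabilistic structure into martingale differences. Theorem 3 uses Popov's extrapolation [14]. The lower bounds use randomly rotated chains, as in [15–17]. Their main new ingredients are a way of delaying information with errors bounded in average (Lemma 4) and the vector field of Lemmas 5 and 6(a). Our hard examples are not gradient fields, and no optimality is claimed for that subclass.

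We write $\|x\|$ and $\langle x,x'\rangle$ for the Euclidean norm and inner product, and $U^\tau$ for the transpose of $U$.

## 2. Main results

Let $h:R^m\to R^m$ be an unknown Borel function with $h(x^0)=0$. The measurements and the partial sums of their errors are

$$y_i=h(x_i)+\xi_i,\qquad S_k=\xi_1+\dots+\xi_k. \tag{1}$$

A *procedure* chooses $x_i$ as a measurable function of $y_1,\dots,y_{i-1}$ and of its own random numbers. After $n$ measurements it returns an estimate $\hat x_n$. The error $\xi_i$ may depend on $h$ and on everything up to the choice of $x_i$. Newly drawn random numbers are independent of all earlier errors. For a deterministic procedure this places no restriction on the errors.

Fix $\varepsilon>0$, $R>0$, $P\ge1$ and an integer $N\ge1$. We use the following conditions.

**A.** $\|S_k\|\le\varepsilon k$ for all $k\ge N$.

**B.** There is a twice continuously differentiable $v:R^m\to R$ with $v(x^0)=0$ and

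$$v(x)\ge\tfrac12\|x-x^0\|^2,\qquad \|v_x(x)\|\le P\|x-x^0\|,\qquad \langle h(x),v_x(x)\rangle\le-\|x-x^0\|^2 .$$

**B′.** Condition B holds with $v_{xx}\le PI$.

**B″.** Condition B holds with $I\le v_{xx}\le PI$.

**C.** $\|x^0\|\le R$, and $\|h(x)-h(x')\|\le\omega(\|x-x'\|)$ on the ball of radius $15\sqrt P R$ about $x^0$. Here $\omega$ is nondecreasing, while $\omega(u)/u$ is nonincreasing and at least $4$.

**Remark 1.** Condition A is the noise condition of [4] with the time at which it takes effect made explicit. Condition B is the usual description of exponential stability [18], and it implies the Liapunov condition of [4]. A rate of decrease $\mu$ is reduced to $1$ by dividing the measurements by $\mu$. After such a rescaling, B″ covers quadratic Liapunov functions with a quadratic rate of decrease. No upper bound is imposed on the growth of $h$ outside the ball in C. A procedure may know $\varepsilon,N,n,P,R,\omega$, but neither $h$ nor $v$.

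Throughout, $n\ge2N$ and

$$t=\log(n/N),\qquad \delta=\varepsilon/t,\qquad K=\omega(\delta)/\delta,\qquad \Gamma=16P^2 .$$

We describe three procedures. Each ignores the first $N$ measurements, starts at the origin, and passes through stages $j=M,M-1,\dots,1$, with $M$ specified in Section 5. A stage starts from the result $z$ of the preceding one and uses the gain

$$\gamma=\gamma_j=2^{j+8}\Gamma/t. \tag{2}$$

The index $i$ always counts all measurements made so far.

*Procedure I (the RM algorithm).* Starting from $z$, apply

$$x_{i+1}=x_i+(\gamma/i)\,y_i \tag{3}$$

until the step-sizes of the stage add up to at least $\Gamma$.

*Procedure II (randomly repeated runs).* Here $\omega(u)=Lu$ and $\eta=1/L$. A *run* from $z$ is the recursion (3), started at $z$ and continued until its step-sizes add up to exactly $\eta$, the last one being shortened if necessary. Let $l^*$ be the least integer $l\ge0$ with $4^{-l}\gamma\le\eta$.

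For $l=0,1,\dots$, make a run from the same point $z$ with gain $4^{-l}\gamma$, and call its endpoint $Y_l$. Stop if $l=l^*$. Otherwise toss a coin after the run, and continue with probability $1/8$. If $J$ is the last level used, replace $z$ by

$$Z=Y_0+\sum_{l=1}^{J}8^l(Y_l-Y_{l-1}). \tag{4}$$

A stage consists of $\lceil\Gamma L\rceil$ such replacements. If the $n$ measurements run out, return $0$.

*Procedure III (extrapolation).* Put $s=\gamma\varepsilon$ and $\eta=s/(16P\omega(s))$. Divide time into consecutive blocks, closing block $k$ as soon as the sum $\eta_k$ of $\gamma/i$ over it reaches $\eta$. With $z_0=w_1=z$, make all measurements of block $k$ at $w_k$, and set

$$z_k=z_{k-1}+\sum_{i\in\text{block }k}\frac\gamma i\,y_i,\qquad w_{k+1}=z_k+\frac{\eta_{k+1}}{\eta_k}(z_k-z_{k-1}). \tag{5}$$

The stage ends when $\sum\eta_k\ge\Gamma$, and its result is $\sum\eta_kw_k/\sum\eta_k$.

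For the upper bounds we assume

$$N\varepsilon\ge16P\omega(R). \tag{6}$$

Call an accuracy $r$ *unattainable* under given conditions if, for every procedure, there are a function $h$ and errors satisfying these conditions for which $\|\hat x_n-x^0\|\ge r$ with probability at least $1/2$. Below, $C$ depends only on $P$, the positive constants $c$ and $P_0$ are absolute, and $c_\nu>0$ depends only on $\nu$.

**Theorem 1.** *Consider Conditions* A, B, C, *and let $g=\varepsilon+\omega(\delta)$.*

(i) *If* (6) *holds, Procedure* I *gives $\|\hat x_n-x^0\|\le Cg$.*

(ii) *Suppose that $P\ge P_0$, $m\ge K^6$, $g\le R$, and $\omega(u)/u^\nu$ is nondecreasing for some $\nu\in(0,1]$. Then $c_\nu g$ is unattainable.*

**Theorem 2.** *Consider Conditions* A, B′, C *with $\omega(u)=Lu$, and let $g=\varepsilon+\sqrt L\,\delta$.*

(i) *If* (6) *holds, Procedure* II *gives $\|\hat x_n-x^0\|\le Cg$ with probability at least $3/4$.*

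(ii) *If $m\ge L^6$ and $g\le R$, then $cg$ is unattainable, even among functions satisfying*

$$\langle h(x)-h(x'),x-x'\rangle\le-\|x-x'\|^2 . \tag{7}$$

(iii) *Let $m\ge2$, $x_1=0$ and $x_{i+1}=x_i+a_iy_i$, with arbitrary deterministic real $a_i$. There are an affine $h$ satisfying* (7) *and* C, *and errors satisfying* A, *for which*

$$\|x_{n+1}-x^0\|\ge\min(R/4,\ L\delta/100).$$

**Theorem 3.** *Consider Conditions* A, B″, C, *and let $g=\varepsilon+\sqrt{\delta\,\omega(\delta)}$.*

(i) *If* (6) *holds, Procedure* III *gives $\|\hat x_n-x^0\|\le Cg$.*

(ii) *If $m\ge K^6$ and $g\le R$, then $cg$ is unattainable.*

The same arguments give optimal rates when the averages tend to zero.

**Corollary.** *Replace Condition* A *by $\|S_k\|\le\sigma k^\beta$ for all $k\ge1$, where $0<\beta<1$, and put $\delta_n=\sigma n^{\beta-1}$. Parts* (i) *and* (ii) *of Theorems* 1–3 *remain true with both $\varepsilon$ and $\delta$ replaced by $\delta_n$ in $g$ and $K$. Condition* (6) *becomes $\sigma\lfloor n/2\rfloor^\beta\ge16P\omega(R)$, and the lower bounds acquire a factor $1-\beta$.*

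**Remark 2.** For fixed $n/N$ and $\omega(u)=u^\nu+4u$, the best dimension-free robustness function is of order $\varepsilon^\nu$ under B and $\varepsilon^{(1+\nu)/2}$ under B″. For Lipschitz $h$, under the hypotheses of the theorems, reaching an error of order $\varepsilon$ takes $\log(n/N)$ of order $L$ under B and of order $\sqrt L$ under B′.

We do not determine the least error in small dimensions, or under B′ for non-Lipschitz $h$. We also leave open whether randomization is necessary in Theorem 2(i).

## 3. Estimates for one stage

In this section A, B, C and (6) hold. A stage starts from $z$ after a time $n_0\ge N$, and $s=\gamma\varepsilon\le R$. The *duration* of a set of times is the sum of $1/i$ over it. Constants $C_1,C_2,\dots$ are sufficiently large and depend only on $P$. We use freely that $v(x)\le\frac P2\|x-x^0\|^2$ and that $\omega(\lambda u)\le\lambda\omega(u)$ for $\lambda\ge1$.

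The averages $\bar\xi_i=S_i/i$ satisfy $\|\bar\xi_i\|\le\varepsilon$ for $i\ge N$, and

$$\xi_i/i=\bar\xi_i-\bar\xi_{i-1}+\bar\xi_{i-1}/i. \tag{8}$$

For the recursion (3), the points $\tilde x_i=x_i-\gamma\bar\xi_{i-1}$ therefore obey

$$\tilde x_{i+1}=\tilde x_i+(\gamma/i)\big(h(x_i)+\bar\xi_{i-1}\big).$$

Let $X(u)$, $u\ge0$, interpolate these points linearly, the $i$-th piece taking time $\gamma/i$. The corresponding interpolation of the $x_i$ is within $s$ of $X(u)$.

As long as $X$ has stayed within $14\sqrt PR$ of $x^0$, Condition C and (6) give $\|h(x_i)\|\le N\varepsilon$. On the $i$-th piece we then have $\|X-x_i\|\le s+\gamma(N+1)\varepsilon/i\le2s$, and so

$$\|\dot X-h(X)\|\le2\omega(s)+\varepsilon . \tag{9}$$

**Lemma 1.** *Suppose that $\|z-x^0\|\le r$ and $C_1(\varepsilon+\omega(s))\le r\le R$. A stage of Procedure* I *has duration at most $2\Gamma/\gamma$, and its result is within $r/2$ of $x^0$.*

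**Proof.** The duration bound follows from $\gamma/i\le s/(N\varepsilon)\le1$. Put $\alpha=2\omega(s)+\varepsilon$. While (9) holds,

$$\frac{d}{du}v(X)\le-\|X-x^0\|^2+P\alpha\|X-x^0\|\le-\frac{v(X)}P+\frac{P^2\alpha^2}2 .$$

Hence

$$\|X(u)-x^0\|\le\sqrt P(r+s)e^{-u/(2P)}+P^{3/2}\alpha .$$

For large $C_1$, both $s$ and $P^{3/2}\alpha$ are at most $r/8$. Thus $X$ stays within $2\sqrt Pr$ of $x^0$, and (9) holds throughout. At the end $u\ge\Gamma$, so the result is within $\frac98\sqrt Pe^{-8P}r+r/8+s\le r/2$ of $x^0$. ∎

**Lemma 2.** *Assume* B′, *$\omega(u)=Lu$, $v(z)\le16PR^2$ and $s+\varepsilon\le R/2$. Conditionally on the past, the point* (4) *satisfies*

$$E\,v(Z)\le e^{-\eta/P}v(z)+C_2\eta(\varepsilon^2+Ls^2). \tag{10}$$

*The expected duration of the replacement is at most $4\eta/\gamma$, whatever $z$ is.*

**Proof.** By (6), $1/N\le\eta/\gamma$. The run of level $l$ thus has duration at most $2\cdot4^l\eta/\gamma$. It is made with probability $8^{-l}$, which gives the last assertion.

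Let $\varphi$ be the value at time $\eta=1/L$ of the solution of $\dot x=h(x)$ starting from $z$. This solution stays within $6\sqrt PR$ of $x^0$, and

$$v(\varphi)\le e^{-2\eta/P}v(z). \tag{11}$$

By (9) and Gronwall's inequality, the path $X$ of a run with gain $\gamma$ stays within $e(3s+\eta\varepsilon)$ of the solution. In particular (9) remains valid during the run. Applying this at each level, we find that $e_l=Y_l-\varphi$ satisfies $\|e_l\|\le10\cdot4^{-l}s+3\eta\varepsilon$. By the choice of $l^*$,

$$\|e_l\|\le22\cdot4^{-l}(s+\eta\varepsilon)\quad(l\le l^*),\qquad \|e_{l^*}\|\le13\eta\varepsilon . \tag{12}$$

Let $I_l$ be the indicator of $\{J\ge l\}$, and put $e_l=0$ for $l>J$. Rearranging (4) gives

$$Z-\varphi=\sum_{l<l^*}8^l(I_l-8I_{l+1})e_l+8^{l^*}I_{l^*}e_{l^*}.$$

The coin deciding $I_{l+1}$ is tossed after $e_l$ has been determined. Every term of the sum therefore has mean zero, however the errors are chosen. Moreover $EI_l=8^{-l}$ and $E(I_l-8I_{l+1})^2=7\cdot8^{-l}$. Since $\sum8^{l/2}4^{-l}<\infty$, (12) and Minkowski's inequality give

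$$\|E(Z-\varphi)\|\le13\eta\varepsilon,\qquad E\|Z-\varphi\|^2\le C(s+\eta\varepsilon)^2 .$$

Using $v_{xx}\le PI$ and $\|v_x\|\le P\sqrt{2v}$, we obtain

$$\begin{aligned}Ev(Z)&\le v(\varphi)+13P\eta\varepsilon\sqrt{2v(\varphi)}+C(s+\eta\varepsilon)^2\\&\le(1+\eta/P)\,v(\varphi)+C_2\eta(\varepsilon^2+Ls^2).\end{aligned}$$

Together with (11) this proves (10). ∎

**Lemma 3.** *Assume* B″, *$\|z-x^0\|\le r$ and $C_1(\varepsilon+\sqrt{s\omega(s)})\le r\le R$. A stage of Procedure* III *has duration at most $2\Gamma/\gamma$, and its result is within $r/2$ of $x^0$.*

**Proof.** By (6), $\gamma/i\le\eta$. Hence $\eta\le\eta_k\le2\eta$ and $\sum\eta_k\le2\Gamma$, which bounds the duration. Also $\omega(u)\le\omega(s)(1+u/s)$, so

$$\eta_k\omega(u)\le(s+u)/(8P). \tag{13}$$

Let block $k$ end at time $n_k$, and put $\tilde z_k=z_k-\gamma\bar\xi_{n_k}$ and $e_k=\tilde z_k-w_k$. By (8),

$$\Delta_k:=\tilde z_k-\tilde z_{k-1}=\eta_k(h(w_k)+\beta_k),\qquad\|\beta_k\|\le\varepsilon .$$

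Suppose inductively that $w_1,\dots,w_l$ lie in the ball of Condition C. For $k\ge2$, (5) shows that $e_k$ differs from $\Delta_k-(\eta_k/\eta_{k-1})\Delta_{k-1}$ by at most $5s$. Since $w_k-w_{k-1}=\Delta_k-e_k+e_{k-1}$, (13) gives

$$\|e_k\|\le\frac{\|\Delta_k\|+\|e_k\|+\|e_{k-1}\|}{8P}+6s+4\eta\varepsilon\qquad(2\le k\le l).$$

Similarly $\|e_1\|\le r/(8P)+2s+2\eta\varepsilon$. Write $\mathcal E^2=\sum_{k\le l}\|e_k\|^2$ and $\mathcal D^2=\sum_{k\le l}\|\Delta_k\|^2$. Then

$$\mathcal E\le\frac{\mathcal D+r}{6P}+8\sqrt l\,(s+\eta\varepsilon)\le\frac{\mathcal D+2r}{6P}. \tag{14}$$

The last step holds for large $C_1$, because $l\le2\Gamma/\eta$ and $s^2/\eta=16Ps\omega(s)$.

By B″,

$$\begin{aligned}v(\tilde z_k)-v(\tilde z_{k-1})&\le\langle v_x(\tilde z_k),\Delta_k\rangle-\tfrac12\|\Delta_k\|^2\\&\le\tfrac12\eta_k\big(P^2\varepsilon^2-\|w_k-x^0\|^2\big)+P\|e_k\|\|\Delta_k\|-\tfrac12\|\Delta_k\|^2 .\end{aligned}$$

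From (14), $P\mathcal E\mathcal D\le\mathcal D^2/4+r^2/3$. Summing over $k\le l$ gives

$$v(\tilde z_l)+\tfrac12\sum_{k\le l}\eta_k\|w_k-x^0\|^2\le\tfrac P2(r+s)^2+\Gamma P^2\varepsilon^2+\tfrac13r^2\le2Pr^2 . \tag{15}$$

Thus $\|z_l-x^0\|\le3\sqrt Pr$, and the same bound holds for $z_{l-1}$. By (5), $\|w_{l+1}-x^0\|\le15\sqrt Pr$, which completes the induction. Finally, (15) and Jensen's inequality bound the squared error of the result by $4Pr^2/\Gamma\le r^2/4$. ∎

## 4. A lower bound for all procedures

Let $0<b_1\le\dots\le b_n$ and $T_i=\sum_{k\le i}1/b_k$. In this section errors are called *admissible* if $\|S_k\|\le b_k$ for $k\le n$. They are taken to be zero after time $n$.

A map $H:R^d\to R^d$ is a *chain with constant $\Lambda$* if it is $\Lambda d$-Lipschitz and, for each $k$,

$$a_k=\dots=a_d=0\quad\Longrightarrow\quad|H_k(a)|\le\Lambda d\ \text{ and }\ H_j(a)=0\ \text{ for }j>k. \tag{16}$$

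Let $U$ be an $m\times d$ matrix with orthonormal columns $f_1,\dots,f_d$, and let $\Pi$ be the projection of $R^m$ onto the ball $\|x\|\le d^{3/2}$. For a given $\kappa>0$ put

$$h_U(x)=-\kappa x+UH(U^\tau\Pi x). \tag{17}$$

Such a function discloses the columns of $U$ one at a time. We first show that admissible errors can postpone each disclosure.

**Lemma 4.** *Let $H$ be a chain, and suppose that $d\ge2$, $m\ge2d^6$ and $8\Lambda sT_n\le1$. Let $a^0\in R^d$, and let $\rho$ be the norm of $(a^0_j)_{j>d/2}$. For every procedure there are $U$ and admissible errors such that, for the regression function $s\,h_U(x/s)$,*

$$\Pr\{\|\hat x_n-sUa^0\|\ge s\rho/2\}\ge1/2 .$$

**Proof.** By rescaling take $s=1$. Put $d'=\lfloor d/2\rfloor$, and assign time $i$ to the *period* $k=1+\lfloor d'T_{i-1}/T_n\rfloor\le d'$.

For $i$ in period $k$, let $a^{(i)}$ be $U^\tau\Pi x_i$ with coordinates $k,\dots,d$ replaced by zero, and set

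$$p_i=H_k(a^{(i)}),\qquad e_i=U\big[H(U^\tau\Pi x_i)-H(a^{(i)})\big].$$

Define $\xi_i=\xi_i'+\xi_i''$ as follows. Let $\xi'_i=-p_if_k$, except that at the last time of the period we add $(\sum_lp_l)f_k$, summed over the period. Let $\xi_i''=-e_i$ if $\sum_{l\le i}\|e_l\|/b_l\le1/2$, and $\xi_i''=0$ otherwise.

The $i$-th partial sum of $\xi''$ has norm at most $b_i/2$. The partial sums of $\xi'$ vanish at the end of each period. If $i$ is not the last time of a period beginning at $i_0$, then

$$(i-i_0+1)/b_i\le T_i-T_{i_0-1}<T_n/d' .$$

By (16), the $i$-th partial sum of $\xi'$ then has norm at most $\Lambda d\,b_iT_n/d'\le b_i/2$. So the errors are always admissible.

Now choose $U$ uniformly at random, and consider the auxiliary experiment in which $\xi_i''=-e_i$ for all $i$. In period $k$ its measurements are

$$y_i=-\kappa x_i+\sum_{j<k}H_j(a^{(i)})f_j,$$

with a multiple of $f_k$ added at the last time only. Given the random numbers of the procedure, the points $x_i$ of period $k$ are therefore functions of $f_1,\dots,f_{k-1}$. Conditionally on these columns, each remaining column is uniform on the unit sphere of their orthogonal complement. Hence

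$$E\|e_i\|\le\Lambda d\cdot d^{3/2}\sqrt{d/(m-d)}\le\Lambda .$$

By Markov's inequality, $\sum_{i\le n}\|e_i\|/b_i\le1/2$ with probability at least $3/4$. On this event the auxiliary and the actual experiment coincide.

The auxiliary estimate depends on $U$ only through $f_1,\dots,f_{d'}$. Given these columns, the component of $Ua^0$ orthogonal to them is $\rho w$, with $w$ a uniform unit vector in dimension $m-d'$. The squared cosine between $w$ and a fixed direction has mean $1/(m-d')$, so it exceeds $3/4$ with probability at most $1/4$. Apply this to the orthogonal component of the estimate. It follows that the auxiliary error is at least $\rho/2$ with probability at least $3/4$.

Both events occur with probability at least $1/2$. By Fubini's theorem this holds for some fixed $U$. ∎

Under Condition B we want a chain whose zero is at distance of order $d$. The square root of the Liapunov function is Lipschitz, so an advance of $k$ links must put a mass of order $k$ on the new coordinates. This has to hold for all $k$ at once, while the total mass remains $O(d)$. The following map provides the required growth.

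For a vector $a$, let $a^+$ and $a^-$ be its positive and negative parts, and define

$$q_j(a)=\Big(\sum_{l\ge j}(a_l^+)^2\Big)^{1/2},\qquad F_j(a)=\frac{a_j^+}{\max(1,q_j(a))}.$$

**Lemma 5.** *In every dimension, $F$ is $3$-Lipschitz and $\langle F(a),a\rangle\le2\|a\|$. For $u\ge1$, the vector $F(a)-F(a/u)$ has nonnegative coordinates and norm at most $\sqrt{1+2\log u}$. Consequently,*

$$\|F(a)-F(a')\|\le3+2\sqrt{1+2\log u}\qquad\text{if }\|a-a'\|\le u,\ u\ge1. \tag{18}$$

**Proof.** Since $(a_j^+)^2=q_j^2-q_{j+1}^2$, every nonincreasing $\psi\ge0$ satisfies

$$\sum_j(a_j^+)^2\psi(q_j^2)\le\int_0^{q_1^2}\psi(y)\,dy. \tag{19}$$

On the positive orthant, the Jacobian of $F$ is almost everywhere the sum of two matrices. The first is diagonal with entries in $[0,1]$. The $j$-th row of the second has norm $a_j/q_j^2$ if $q_j>1$, and vanishes if $q_j<1$. By (19) with $\psi=\min(1,y^{-2})$, the second matrix has norm at most $\sqrt2$. As $F(a)=F(a^+)$, the Lipschitz bound follows.

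The inner product is bounded by taking $\psi=y^{-1/2}$. Next, $F_j(a/u)=a_j^+/\max(u,q_j)$ lies in $[0,F_j(a)]$ and equals $F_j(a)$ when $q_j\ge u$. The norm bound follows from (19) with $\psi=\min(1,1/y)$ for $y<u^2$ and $\psi=0$ otherwise. Finally, (18) follows by comparing $F(a)$ and $F(a')$ with $F(a/u)$ and $F(a'/u)$. ∎

**Lemma 6.** *There are absolute constants $\Lambda\ge1$, $P_0$ and $d_0$ with the following property. For $d\ge d_0$, and in each of the cases below, there are a chain $H$, a number $\kappa$ and a vector $a^0$ such that every $h_U$ vanishes at $x^0=Ua^0$ and*

$$\|h_U(x)-h_U(x')\|\le2u+C_\nu d\min(u,u^\nu),\qquad u=\|x-x'\|, \tag{20}$$

*where $C_\nu$ depends only on $\nu$.*

(a) *Condition* B *holds with $P=P_0$,* (20) *holds for every $\nu\in(0,1]$, and $\rho=\|a^0\|=100d$.*

(b) *Inequality* (7) *holds,* (20) *holds with $\nu=1$, and $\sqrt d/4\le\rho\le\|a^0\|\le2\sqrt d$.*

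(c) *Condition* B″ *holds with $v=\frac12\|x-x^0\|^2$,* (20) *holds with $\nu=0$, and $\rho$ and $\|a^0\|$ are bounded as in* (b).

**Proof of (a).** *Construction.* Put $D=100d$ and $\kappa=1$. Write points of $R^d$ as $(a,b)$, with $a\in R^{d-1}$ and $b\in R$. Measure progress along the chain by

$$p(a)=\min\Big\{3d,\ \min_{j<d}\big[3j+\max(-1,\ a_j,\ q_j(a)-2)\big]\Big\}.$$

This function is $1$-Lipschitz. Put $\theta_j=(3-|p(a)-3j|)^+$ for $j\le d$. The vector $\theta$ is $\sqrt2$-Lipschitz and has norm at most $3$. Let $\chi(b)$ equal $1$ for $b\le1$, equal $0$ for $b\ge D/2$, and be linear in between. Define

$$\Phi_j(a)=F_j(a)-F_j(a/D)+\frac{a_j^-}{\max(1,\|a^-\|)}+\theta_j\quad(j<d),\qquad\zeta=\min(1,\theta_d+|b|),$$

$$H(a,b)=\big(D\chi(b)\Phi(a),\ D\zeta+(1-\zeta)b\big),\qquad a^0=(0,\dots,0,D).$$

All $\Phi_j$ are nonnegative, and $H(a^0)=a^0$.

If $k<d$ and $a_k=\dots=a_{d-1}=b=0$, then $p(a)\le3k$. So $\theta_j=0$ for $j>k$, $\zeta=0$, and $\Phi_j=\theta_j$ for $k\le j<d$. This gives (16) for $k<d$. The case $k=d$ is immediate.

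By Lemma 5, $\|\Phi\|=O(\sqrt{\log D})$, and the increments of $\Phi$ over distance $u$ are at most $C_\nu\min(u,u^\nu)$. The increments of $\chi$ are $O(\min(1,u/D))$, and

$$\sqrt{\log D}\,\min(1,u/D)\le C_\nu\min(u,u^\nu).$$

Since $\zeta=1$ for $|b|\ge1$, the last coordinate of $H/D$ is bounded and Lipschitz with absolute constants. This proves (20), and the case $\nu=1$ shows that $H$ is a chain.

*The Liapunov function.* First omit $\Pi$ from (17). With $(a,b)=U^\tau x$, the differential equation $\dot x=h_U(x)$ gives

$$\dot a=-a+D\chi(b)\Phi(a),\qquad\dot b=\zeta(D-b),$$

and the component of $x$ orthogonal to the columns of $U$ decays at unit rate. Set

$$V(a)=3d-p(a)+\min\{\max(\|a^-\|,1),\,14D\},$$

$$W(x)=\|x-x^0\|+20\chi(b)V(a)+16(D/2-b)^+ .$$

Since $0\le V\le15D$, the function $W$ is Lipschitz with an absolute constant. We claim that its derivative along the field satisfies

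$$\dot W\le-\tfrac12\|x-x^0\|\quad\text{for almost every }x. \tag{21}$$

We use the fact that two Lipschitz functions have the same gradient almost everywhere on the set where they agree.

For $b>D/2$ we have $W=\|x-x^0\|$ and $\dot W=-W$. Everywhere, $\langle\Phi,a\rangle\le5\|a\|$ by Lemma 5, and $|(1-\zeta)(D-b)|\le2D$. The derivative of the first term of $W$ is therefore at most

$$-\|x-x^0\|+7D. \tag{22}$$

Note also that any index $j$ attaining the value $p(a)$ has $q_j\le3d$.

For $1<b<D/2$ we have $\zeta=1$, $\dot b\ge D/2$ and $\dot\chi\le0$. Since $\dot a\ge-a$ in each coordinate, $\dot p\ge-3d$ and $\|a^-\|$ does not increase. The last two terms of $W$ thus have derivative at most $60d-8D<-7D$, and (21) follows from (22).

Let $b<1$, so that $\chi=1$ and $\dot b\ge0$. If $\|a^-\|>1$, the derivative of $\|a^-\|$ is at most $-D$. If $j$ attains $p(a)$, then

$$\dot a_l\ge a_l\big(D/\max(1,q_j)-2\big)\qquad\text{for }l\ge j\text{ with }a_l>0.$$

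There are four possibilities.

1. $p=3j+q_j-2$ for an attaining $j$. Then $q_j\ge1$ and $\dot p\ge D-2q_j\ge0.4D$.
2. $p=3j+a_j$ for an attaining $j$, with $a_j\ge2$. Then $q_j\le a_j+2\le2a_j$ and $\dot p\ge D/2-2a_j\ge0.4D$.
3. $p=3j+a_j$ for an attaining $j$, with $-1\le a_j\le2$. Then $\theta_j\ge1$ and $\dot p\ge D-2\ge0.4D$.
4. None of these holds. Then $\dot p=0$, and either $p=3d$, which gives $\zeta=1$, or some $a_j<-1$.

Thus $\dot V\le0$, and at least one of the following holds:

$$\dot V\le-0.4D,\qquad\zeta=1,\qquad\|a^-\|\ge14D.$$

In the first two cases the last two terms of $W$ contribute at most $-8D$. In the third they contribute at most zero, and $7D\le\frac12\|x-x^0\|$. In view of (22), this proves (21).

*Projection and smoothing.* Restoring $\Pi$ changes the field only where $\|x\|>d^{3/2}$, and by at most $2\sup\|H\|=O(d\sqrt{\log d})$. For large $d_0$, the zero is unaffected and (21) persists with $1/4$ in place of $1/2$. The function $v_0=4W^2$ then satisfies, almost everywhere,

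$$v_0\ge4\|x-x^0\|^2,\qquad\|\nabla v_0\|=O(\|x-x^0\|),\qquad\langle h_U,\nabla v_0\rangle\le-2\|x-x^0\|^2 .$$

It equals $4\|x-x^0\|^2$ for $\|x-x^0\|\le D/2$.

Convolve $v_0$ with a smooth radial kernel of small support, and subtract the resulting value at $x^0$. The new function agrees with $v_0$ for $\|x-x^0\|\le D/4$. Outside this ball the three estimates persist with arbitrarily small changes of the constants, because $h_U$ is globally Lipschitz. Hence Condition B holds with an absolute $P_0$.

**Proof of (b).** Let $\phi(u)=\min(1,u^+)$ and $\kappa=1+d$, and put

$$H(a)=d\,\big(1,\phi(a_1),\dots,\phi(a_{d-1})\big).$$

This is a $d$-Lipschitz chain, so (7) and (20) hold. The zero is given by $a^0_j=(d/(d+1))^j\in[1/e,1]$.

**Proof of (c).** Let $\kappa=2$ and $a^0=(2,\dots,2)$. Put $\pi_0=1$, $\pi_j=\min_{l\le j}\phi(a_l)$ and

$$H_j(a)=4d(\pi_{j-1}-\pi_j)+4\pi_d .$$

Then (16) holds, $H(a^0)=2a^0$, and $\|H\|\le4d$. The nonzero differences $\pi_{j-1}-\pi_j$ are the differences of successive record minima of $1,\phi(a_1),\phi(a_2),\dots$. On each linear piece their Jacobian has norm at most $2$. Thus $H$ is $12d$-Lipschitz, and (20) holds with $\nu=0$.

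If $\pi_{j-1}>\pi_j$, then $a_j<1$. Since $\|a^0\|^2=4d$,

$$\langle H(a),a^0-a\rangle\ge4d(1-\pi_d)+2\pi_d\langle a^0,a^0-a\rangle\ge\|a^0\|^2-\|a\|^2 .$$

Combine this with $2\langle x,x-x^0\rangle=\|x-x^0\|^2+\|x\|^2-\|x^0\|^2$ and $\|U^\tau x\|\le\|x\|$. For $\|x\|\le d^{3/2}$ we obtain $\langle h_U(x),x-x^0\rangle\le-\|x-x^0\|^2$. For $\|x\|>d^{3/2}$ and large $d_0$, the same inequality follows from $\|h_U(x)+2(x-x^0)\|\le8d$. ∎

We shall also use an elementary observation. For a unit vector $f$, the functions $h(x)=-x\pm\alpha f$ with errors $\xi_i=\mp\alpha f$ produce identical measurements. They satisfy (7) and B″, and their zeros are $2\alpha$ apart. Hence

$$\alpha\text{ is unattainable whenever }\alpha\le R\text{ and }k\alpha\le b_k\text{ for all }k\le n. \tag{23}$$

**Theorem 4.** *Suppose that $\delta'>0$, $\delta'T_n\le1$, $1\le K'\le\omega(\delta')/\delta'$ and $m\ge K'^6$. For admissible errors and under Condition* C *the following hold.*

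(a) *If $P\ge P_0$, $\omega(u)/u^\nu$ is nondecreasing for some $\nu\in(0,1]$, and $K'\delta'\le R$, then $c_\nu K'\delta'$ is unattainable under* B.

(b) *If $\sqrt{K'}\delta'\le R$, then $c\sqrt{K'}\delta'$ is unattainable under* B″. *For $\omega(u)=Lu$ it is unattainable under* (7).

**Proof.** Take the corresponding chain from Lemma 6, with its value of $\nu$. Put $d=\lfloor c_1K'\rfloor$ and $s=\delta'/(8\Lambda)$, where $c_1>0$ is small and depends only on $\nu$.

If $d<d_0$, then $K'$ is bounded. In this case (23) with $\alpha=\delta'$ suffices, since $k/b_k\le T_n\le1/\delta'$.

Otherwise $m\ge2d^6$, and the zero of $s\,h_U(x/s)$ has norm at most $R$. Conditions B, B″ and (7) are invariant under this scaling. Since $\omega(s)\ge K's$,

$$\omega(u)\ge2u+\tfrac12K's\min\big(u/s,(u/s)^\nu\big).$$

For small $c_1$, (20) therefore implies Condition C. Lemma 4 completes the proof. ∎

## 5. Proofs of Theorems 1–3

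**The upper bounds.** Write $\Omega(u)=\omega(u)$ in Theorem 1, and $\Omega(u)=\sqrt{u\omega(u)}$ in Theorems 2 and 3. Then $g=\varepsilon+\Omega(\delta)$, $\Omega(u)\ge u$, and $\Omega(\lambda u)\le\lambda\Omega(u)$ for $\lambda\ge1$.

Let $M$ be the largest integer with $2^MC_3g\le R$. If $M\le0$, the estimate $0$ has error less than $2C_3g$. Otherwise put $r_j=2^{j-M}R$ and $s_j=\gamma_j\varepsilon$. By (2),

$$\varepsilon+\Omega(s_j)\le2^{j+8}\Gamma g\le256\,\Gamma r_j/C_3,\qquad r_0<2C_3g. \tag{24}$$

The available duration is $\sum_{N<i\le n}1/i\ge t/2$.

For Procedures I and III, take $C_3\ge256\Gamma C_1$. By Lemma 1 or Lemma 3, stage $j$ reduces the error bound from $r_j$ to $r_{j-1}$. The total duration is at most $\sum_j2\Gamma/\gamma_j\le t/128$. This proves Theorems 1(i) and 3(i).

For Procedure II, imagine the process continued beyond time $n$, if necessary, with zero errors. Condition A remains valid. By Lemma 2 the expected total duration is at most $\sum_j8\Gamma/\gamma_j\le t/32$. So the measurements run out with probability at most $1/16$.

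Say that the process *exits* when one of the points (4) first has $v>16PR^2$. By (24), for large $C_3$, Lemma 2 applies until then, and the additive terms of (10) in stage $j$ sum to at most $r_j^2/16$. For the process stopped at exit, the expected final value of $v$ is at most

$$\tfrac P2R^2+\sum_jr_j^2/16\le PR^2 .$$

Hence exit has probability at most $1/16$.

Let $A_j$ be the expectation of $v$ at the start of stage $j$, restricted to the event of no exit so far. Let $A_0$ be the corresponding final value. Then $A_M\le\frac P2r_M^2$, and (10) gives

$$A_{j-1}\le e^{-\Gamma/P}A_j+r_j^2/16 .$$

As $e^{-\Gamma/P}\le1/8$, induction yields $A_0\le\frac P2r_0^2$. The probability of no exit and a final error greater than $4\sqrt Pr_0$ is thus at most $1/16$. The three exceptional events have total probability less than $1/4$, which proves Theorem 2(i).

**The lower bounds.** Take $b_k=\varepsilon\max(k,N)$. Admissible errors then satisfy Condition A, and since $t\ge\log2$,

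$$T_n\le(1+t)/\varepsilon\le3/\delta. \tag{25}$$

Theorem 4 with $\delta'=\delta/3$ and $K'=K$ shows that a constant multiple of $\Omega(\delta)$ is unattainable. By (23), so is $\varepsilon$. The larger of these two quantities is at least a constant multiple of $g$. This proves part (ii) of all three theorems.

**Proof of Theorem 2(iii).** Identify the first two coordinates with the complex plane. There let $h(x)=-\lambda(x-x^0)$, where $\operatorname{Re}\lambda=1$ and $\ell=\operatorname{Im}\lambda=\sqrt{L^2-1}\ge L/2$. In the other coordinates let $h(x)=-x$, with no errors. Put

$$Q_k=\prod_{l=k+1}^n(1-a_l\lambda),\qquad w_k=a_kQ_k,\qquad w_{n+1}=0 .$$

Summation by parts gives

$$x_{n+1}-x^0=-Q_0x^0+\sum_{k=1}^n(w_k-w_{k+1})S_k .$$

Take $|x^0|=R$ and $|S_k|=b_k=\varepsilon\max(k,N)$, with arguments that align all the terms. Then

$$|x_{n+1}-x^0|=R|Q_0|+\sum_{k=1}^nb_k|w_k-w_{k+1}|. \tag{26}$$

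We may assume $|Q_0|<1/4$. Since $|1-a\lambda|\ge\ell/L\ge1/2$ for real $a$, we have $|Q_1|\le1/2$.

Let $G$ be the set of $k\in\{2,\dots,n\}$ with $|1-a_k\lambda|<1$. For $k\in G$ we have $a_k>0$, and the distance from $a_k$ to the line of real multiples of $1-a_k\lambda$ is at least $\ell a_k^2$. Therefore

$$|w_{k-1}-w_k|=|Q_k|\,|a_{k-1}(1-a_k\lambda)-a_k|\ge\ell a_k^2|Q_k| .$$

Because $|1-a_k\lambda|\ge1-a_k$, the difference $|Q_k|^{1/2}-|Q_{k-1}|^{1/2}$ is at most $a_k|Q_k|^{1/2}$ for $k\in G$. It is nonpositive for the other $k\ge2$. Summing and applying the Schwarz inequality gives

$$1-2^{-1/2}\le\sum_{k\in G}a_k|Q_k|^{1/2}\le\Big(T_n\sum_{k\in G}b_{k-1}a_k^2|Q_k|\Big)^{1/2}.$$

By (25) and (26), the error is at least $\ell(1-2^{-1/2})^2\delta/3\ge L\delta/100$. ∎

**Proof of the Corollary.** For the upper bounds take $N=\lfloor n/2\rfloor$ and $\varepsilon=\sigma N^{\beta-1}$. Condition A holds, $\varepsilon\le3\delta_n$, and $\delta\le5\delta_n$. For the lower bounds take $b_k=\sigma k^\beta$, so that $T_n\le1/((1-\beta)\delta_n)$. Apply Theorem 4 with $\delta'=(1-\beta)\delta_n$ and $K'=\omega(\delta_n)/\delta_n$. ∎
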